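# A Deterministic Approximation Scheme for the Partition Function of Regression with Submodular Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

A penalty built from the Lovász extension of a submodular function defines a Bayesian regression model whose partition function $\mathcal Z$ is a $p$-dimensional integral. We show that $\log\mathcal Z$ can be computed deterministically within $\varepsilon p$ for every submodular function given by a value oracle, every design matrix, and all hyperparameters. The estimate is a Gaussian determinant times the maximum a posteriori (MAP) value of one larger problem of the same kind, whose solution also approximates the posterior mean. The running time is $\exp((\log p/\varepsilon)^{O(1)})$ times a polynomial in the input length. For fixed $\varepsilon$ it is polynomial when the penalty has bounded strength per coordinate. It is also polynomial for every submodular norm on all but an exponentially unlikely set of data drawn from the model. Finally, we prove that $2^{\Omega(1/\varepsilon)}$ queries are necessary. Hence $p/\mathrm{polylog}\,p$ is the optimal form of the error in deterministic quasi-polynomial time.

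## 1 INTRODUCTION

Many penalties for structured sparsity, including the Lasso, the $\ell_1/\ell_\infty$ group Lasso and total variation, come from Lovász extensions of submodular functions [3]. Read as a prior, such a penalty yields a posterior whose partition function $\mathcal Z$ is needed to compare models and tune hyperparameters. The posterior is log-concave, so Markov chain Monte Carlo estimates $\mathcal Z$ in randomized polynomial time [21]. Variational inference asks instead for an optimization problem whose value is certain to be close to $\log\mathcal Z$.

Takeuchi, Yoshida and Kawahara [27] took up this problem for general submodular penalties. They showed that a Gaussian determinant times the MAP value bounds $\mathcal Z$ from above. For the Lasso with $p$ coefficients, their guarantee permits an error of order $p^{3/2}$ in $\log\mathcal Z$. The actual error is already linear in $p$ with no data: for a unit ridge term and Lasso weight $\lambda$, it grows like $p\log\lambda$. This is as large as the differences between competing values of $\lambda$, so the natural goal is an error of $o(p)$.

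In this paper, we reach that goal with no assumption on the submodular function or the design, and we show how small a deterministic algorithm can make the error. Our estimate keeps the form of the one in [27], with the MAP problem replaced by many coupled copies of itself.

To our knowledge, earlier deterministic guarantees of this accuracy need special structure. Mean-field and TAP formulas have been justified for product or spherical priors under assumptions on the design [24, 25]. Correlation decay and interpolation handle weak local interactions [6, 13]. Tandon [28] approximates the volume of an explicit polytope within $e^{O(p)}$ in quasi-polynomial time, whereas our penalties can have $p!$ linear pieces. For general convex bodies given by an oracle, an error of $\Omega(p\log p)$ is unavoidable even with quasi-polynomially many queries [5]. The MAP-based bounds of [11, 17] concern discrete models.

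We borrow several ideas. Gaussian comparison in logarithmic dimension was used by Meka [23] for Gaussian suprema. Adamczyk, Ueltzen and Vondrák [1] used it to approximate the mean of a submodular function on a uniformly random set, and theirs is the closest earlier technique. Our program discretizes the Boué–Dupuis formula [7], using many small pseudorandom steps as in Kane [19]. The new difficulty is that a general design destroys submodularity. We isolate a consequence of submodularity that survives linear maps, Gaussian averaging and proximal minimization. We then remove all condition numbers by a change of metric that respects the submodular structure.

Section 2 states the results. Section 3 gives a variational formula, Section 4 turns it into a finite MAP problem, and Section 5 constructs the metric. Section 6 completes the proofs of the guarantees. Section 7 proves the lower bound, Section 8 treats kernels and the evidence, and Section 9 concludes.

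**Notation and Preliminaries** We assume $p\ge3$ and $0<\varepsilon\le1/2$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|v\|_A^2=v^\top Av$. Absolute values of vectors and matrices are entrywise. The vector $g$ is standard Gaussian in $\mathbb R^p$, and $h$ is differential entropy.

Let $F:2^{[p]}\to\mathbb R$ be submodular with $F(\emptyset)=0$, and let $f$ be its Lovász extension. The regularizer is either $r=f$ or, for nondecreasing $F$, $r(w)=|f|(w):=f(|w|)$. In both cases $r$ is convex and positively homogeneous, and the greedy algorithm computes its values and subgradients [3]. Define

$$\mathcal B=\{e_i\}\cup\{e_i\pm e_j:i<j\},\qquad \mathcal D=\Big\{\sum_{b\in\mathcal B}c_b\,bb^\top:c_b\ge0\Big\}.$$

Then $|\mathcal B|=p^2$, and matrices in $\mathcal D$ are diagonally dominant. The function $r$ is linear on each chamber cut out by the hyperplanes $b^\perp$. Across a wall, its gradient jumps by a nonnegative multiple of the normal. Therefore

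$$\text{every mollification of } r \text{ has all its Hessians in }\mathcal D. \tag{1}$$

Mollifications converge uniformly to $r$, so we may treat $r$ as smooth when applying (1).

We use the Gaussian Poincaré inequality, the logarithmic Sobolev inequality for strongly log-concave measures [4], and the inequalities of Prékopa and Brascamp–Lieb [8]. We also use that a log-concave density on $\mathbb R$ is at most the reciprocal of its standard deviation [22, Lemma 5.5].

## 2 THE MODEL AND THE MAIN RESULTS

For a design $X$, responses $y$, and parameters $\sigma,\eta,\lambda>0$, put

$$Q(w)=\frac{\|Xw-y\|^2}{2\sigma^2}+\frac\eta2\|w\|^2,\qquad \Phi=\lambda r,\qquad U=Q+\Phi,\qquad \mathcal Z=\int_{\mathbb R^p} e^{-U}.$$

Let $M=\nabla^2Q$, let $w_*$ minimize $U$, and let $U_*=U(w_*)$. The posterior $\pi=e^{-U}/\mathcal Z$ has mean $\bar w$ and covariance $\Sigma\preceq M^{-1}$. Convexity and integration by parts give $\mathbb E_\pi U-U_*\le\mathbb E_\pi\langle\nabla U,w-w_*\rangle=p$.

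The function $F$ is given by a value oracle. Let $L\ge p$ bound the bit lengths of the data and of each value of $F$. We count oracle calls and real arithmetic operations, treating square roots, logarithms and Gaussian quantiles as exact. Convex programs are solved by the ellipsoid method [16].

**Theorem 2.1.** *There is a deterministic algorithm that, for every instance and every $\varepsilon$, returns $\widehat{\mathcal Z}$ and $\hat w$ with*

$$|\log\widehat{\mathcal Z}-\log\mathcal Z|\le\varepsilon p,\qquad\|\hat w-\bar w\|_M^2\le\varepsilon p \tag{2}$$

*in time $\exp((\log p/\varepsilon)^{O(1)})\,L^{O(1)}$.*

**Theorem 2.2.** *Suppose we are given $\omega\ge1$ such that one of the following holds:*

*(a) $\lambda\,\mathbb E\,r(g)\le\omega p\sqrt\eta$;*

*(b) $r=|f|$ is a norm and $\mathbb E_\pi\Phi\le\omega p$.*

*Then (2) is achieved deterministically in time $p^{(\omega/\varepsilon)^{O(1)}}L^{O(1)}$.*

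**Theorem 2.3.** *There is $c>0$ such that, for $1/(cp)\le\varepsilon\le c$, every deterministic algorithm that approximates $\log\mathcal Z$ within $\varepsilon p$ needs $2^{c/\varepsilon}$ queries. This holds even if $X=0$, $\eta=\lambda=1$, $r=f$, and all marginal gains of $F$ lie in $[-2,2]$.*

Thus, for $1/(cp)\le\varepsilon\le\min(c,1/\log p)$ and inputs of polynomial length, the deterministic complexity is $\exp(\varepsilon^{-\Theta(1)})$.

**Example Models** If the marginal gains of $F$ lie in $[-\Delta,\Delta]$, then $\mathbb E\,r(g)\le\Delta p$. So (a) holds with $\omega=\max(1,\lambda\Delta/\sqrt\eta)$ for all $X$ and $y$. This covers the Lasso, groups of any size with bounded overlap, graph and hypergraph cuts with bounded weighted degree, and all matroid rank functions.

Condition (b) holds for every submodular norm when the data follow the model. Rescaling $w$ by $2$ shows that $\mathbb Ee^{\Phi/2}\le2^p$ under the prior. By the inequalities of Jensen and Markov, (b) holds with $\omega=4$ except on a set of responses of probability at most $e^{-p}$. This is true for all $X,\sigma,\eta,\lambda$.

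## 3 A VARIATIONAL FORMULA

Our formula depends on a positive definite $G\in\mathcal D$ and a number $\alpha\ge0$. For $\omega\ge1$, call $(G,\alpha)$ *$\omega$-admissible* if the following hold.

- **(A1)** There are a point $\mu$ and a centered random vector $u$ with $\mathrm{KL}(u\,\|\,g)\le\varepsilon p$ and $Q(\mu)+\mathbb E\Phi(\mu+G^{-1/2}u)\le U_*+\omega p$.
- **(A2)** $\log\det(I+\alpha G\Sigma)\le\varepsilon p$.

The algorithm never needs $\mu$ or $u$. Put

$$t=\varepsilon/\omega,\qquad N=M+\alpha G,\qquad c_N=\tfrac12\log\frac{(2\pi)^p}{\det N},$$

and define

$$\mathcal V=\inf\Big\{Q(\mathbb EW)+\mathrm{KL}\big(W\,\|\,\mathcal N(x,N^{-1})\big)+\mathbb E\Phi(W')+\frac{\mathbb E\|W'-W\|_G^2}{2t^2}\Big\}. \tag{3}$$

The infimum is over $x\in\mathbb R^p$ and square-integrable pairs $(W,W')$ with $\mathbb EW=\mathbb EW'$. The second variable smooths the penalty. Equality of the means makes this smoothing harmless, however steep the penalty is.

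**Theorem 3.1.** *If $(G,\alpha)$ is $\omega$-admissible, then $\log\mathcal Z-\varepsilon p\le c_N-\mathcal V\le\log\mathcal Z+4\varepsilon p$. The upper bound uses only (A1).*

*Proof.* The best $x$ is $\mathbb EW$. Hence $c_N-\mathcal V$ is the supremum of

$$h(W)-\mathbb EQ(W)-\mathbb E\Phi(W')-\frac{\mathbb E\|W'-W\|_G^2}{2t^2}-\frac\alpha2\operatorname{tr}(G\operatorname{Cov}W). \tag{4}$$

For the lower bound, draw $W\sim\pi$ and observe $O=\sqrt\alpha\,G^{1/2}W+g$, with $g$ independent of $W$. Use the conditional law given $O$ in (4), with $W'=W$, and average over $O$. The result is

$$\log\mathcal Z-I(W;O)-\frac\alpha2\,\mathbb E\operatorname{tr}(G\operatorname{Cov}(W\mid O)).$$

Let $x_i$ be the eigenvalues of $\alpha G\Sigma$. The Gaussian maximizes entropy, so $I(W;O)\le\frac12\sum\log(1+x_i)$. Comparison with the best linear estimator bounds the last term by $\frac12\sum x_i/(1+x_i)\le\frac12\sum\log(1+x_i)$. Now apply (A2).

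For the upper bound, fix a feasible pair with finite entropy $h(W)$. Take $u$ independent of the pair and put

$$\widetilde W=(1-t)W+t\mu,\qquad Y=(1-t)(W'-W)+tG^{-1/2}u.$$

By Prékopa's theorem, $\mathcal Z(v)=\int e^{-Q(w)-\Phi(w+v)}dw$ is log-concave. Since $\mathbb EY=0$, Jensen's inequality and the Gibbs variational principle give

$$\log\mathcal Z\ge\mathbb E\log\mathcal Z(Y)\ge h(\widetilde W\mid Y)-\mathbb EQ(\widetilde W)-\mathbb E\Phi(\widetilde W+Y).$$

Here $h(\widetilde W\mid Y)=h(W)+p\log(1-t)-I(W;Y)$, and $\log(1-t)\ge-2\varepsilon$. Comparing the law of $Y$ given $(W,W')$ with $\mathcal N(0,t^2G^{-1})$ yields

$$I(W;Y)\le\varepsilon p+\frac{\mathbb E\|W'-W\|_G^2}{2t^2}.$$

Let $a=\mathbb EQ(W)+\mathbb E\Phi(W')$. The means agree, so $a\ge U(\mathbb EW)\ge U_*$. As $\widetilde W+Y=(1-t)W'+t(\mu+G^{-1/2}u)$, convexity and (A1) give

$$\mathbb EQ(\widetilde W)+\mathbb E\Phi(\widetilde W+Y)\le(1-t)a+t(U_*+\omega p)\le a+\varepsilon p.$$

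Thus (4) is at most $\log\mathcal Z+4\varepsilon p$. □

## 4 REDUCTION TO MAP INFERENCE

Let $\hat z_1,\dots,\hat z_n$ be independent copies of a vector $\hat z$ that is uniform on a finite list. We replace (3) by

$$\widehat{\mathcal V}=\min\Big\{Q(\mathbb EW)+\frac1{2n}\sum_{j=1}^n\mathbb E\|d_j\|^2+\mathbb E\Phi(W')+\frac{\mathbb E\|W'-W\|_G^2}{2t^2}\Big\}, \tag{5}$$

subject to

$$W=x+N^{-1/2}\sum_{j=1}^n\Big(\frac{\hat z_j}{\sqrt n}+\frac{d_j}n\Big),\qquad\mathbb EW=\mathbb EW'.$$

The variables are $x$, the functions $d_j(\hat z_1,\dots,\hat z_{j-1})$, and the function $W'(\hat z_1,\dots,\hat z_n)$. All expectations are finite averages. Eliminating $x$ and the $d_j$ leaves a convex quadratic plus the penalty of a direct sum of copies of $F$. So (5) is again a MAP problem with a submodular penalty.

Write $G=\sum c_bbb^\top=D^\top D$, where $D$ has the nonzero rows $\sqrt{c_b}\,b^\top$. For this representation, define

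$$\Lambda(G)=\sup_{H\in\mathcal D}\big\|\,|D(G+H)^{-1}D^\top|\,\big\|\ \ge1.$$

**Theorem 4.1.** *Let $\Lambda\ge\Lambda(G)$, let $\kappa\ge1$ satisfy $G\preceq t^2\kappa N$, and let $n=\lceil(\kappa/\varepsilon)^3\rceil$. There is an explicit list of $p^{(\Lambda\kappa/\varepsilon)^{O(1)}}$ points, depending only on $p,\Lambda,\kappa,\varepsilon$, for which $|\widehat{\mathcal V}-\mathcal V|\le6\varepsilon p$.*

We first construct the list. Put

$$\delta=\sqrt{\kappa/n},\qquad\gamma=\frac{\delta^2}{144\Lambda^2},\qquad k=\lceil C\gamma^{-6}\log p\rceil,$$

where $C$ is a large constant. Take a sample space of size $p^{O(1)}$ for a 4-wise independent vector in $\{\pm1\}^p$ [2]. Let $v_1,\dots,v_k$ be a stationary walk on a constant-degree expander over this space, and set $V=k^{-1/2}[v_1,\dots,v_k]$.

Let $\xi$ be an independent standard Gaussian in $\mathbb R^k$. Divide $\mathbb R$ into $\gamma^{-O(1)}$ intervals of equal Gaussian mass. Let $\hat\xi_l$ be the conditional mean of $\xi_l$ given its interval, with enough intervals that $\mathbb E(\xi_l-\hat\xi_l)^2\le\gamma$. Define $z=V\xi$ and $\hat z=V\hat\xi$. The list of outcomes of $\hat z$ has the stated size, and

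$$\mathbb Ez=0,\qquad\mathbb Ezz^\top=I,\qquad\mathbb E[z\mid V,\hat\xi]=\hat z,\qquad\mathbb E\|z-\hat z\|^2\le\gamma p. \tag{6}$$

The proof of Theorem 4.1 rests on four lemmas.

**Lemma 4.2.** *For every fixed matrix $A$ with $p$ columns and at most $p^2$ rows,*

$$\mathbb E\sup_{\||K|\|\le1}\big|\langle K,A(VV^\top-I)A^\top\rangle\big|\le\gamma\|A\|_F^2.$$

*Proof.* Let $a_i\ne0$ be the rows, and let $v$ be distributed as $v_1$. Put $\beta=14/\gamma$. Obtain $\phi(v)$ from $Av$ by zeroing each coordinate larger than $\beta\|a_i\|$ in absolute value. Fourth moments give $\mathbb E\|Av-\phi(v)\|^2\le3\|A\|_F^2/\beta^2$.

Since $\|K\|\le1$, the quadratic forms of $K$ at $Av$ and at $\phi(v)$ differ by at most $2\|Av\|\|Av-\phi(v)\|$. This has mean at most $\gamma\|A\|_F^2/4$. So replacing $Av$ by $\phi(v)$, in both the empirical and the true second moment, costs at most $\gamma\|A\|_F^2/2$. Let

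$$\Theta=\max_{i,j}\frac{\big|\frac1k\sum_l\phi_i(v_l)\phi_j(v_l)-\mathbb E\phi_i\phi_j\big|}{\|a_i\|\|a_j\|}.$$

For a function bounded by $1$, the average along the walk deviates from its mean by $x$ with probability $O(e^{-\Omega(kx^2)})$ [14]. A union bound gives $\mathbb E\Theta=O(\beta^2\sqrt{\log p/k})\le\gamma/2$. The remaining error is at most $\Theta\sum|K_{ij}|\|a_i\|\|a_j\|\le\Theta\|A\|_F^2$. □

The matrix $\widetilde D=DG^{-1/2}$ satisfies $\widetilde D^\top\widetilde D=I$. Hence $\|K\|_\#:=\|\,|\widetilde DK\widetilde D^\top|\,\|$ is a submultiplicative norm. Define

$$\mathsf P_\tau\Psi(x)=\mathbb E\Psi(x+\sqrt\tau g),\qquad\mathsf M_\tau\Psi(x)=\min_v\Big\{\Psi(x+v)+\frac{\|v\|^2}{2\tau}\Big\},$$

$$\rho_\Psi(x,v)=\nabla\Psi(x+v)-\nabla\Psi(x)-\nabla^2\Psi(x)v.$$

Call a $C^2$ function $\Psi$ *stable* if $0\preceq\nabla^2\Psi\preceq I$ and

$$\mathbb E\|\rho_\Psi(x,J\zeta)\|^2\le4\delta^4p/\varepsilon$$

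for every $x$, every $p\times p$ matrix $J$ with $\|J\|\le\delta$, and both $\zeta=g$ and $\zeta=z$.

**Lemma 4.3.** *If $\Psi$ is $C^2$ with $0\preceq\nabla^2\Psi\preceq I$ and $\|\nabla^2\Psi\|_\#\le2\Lambda$ everywhere, then $\mathsf P_\varepsilon\Psi$ is stable.*

*Proof.* The Hessian $H$ of $\mathsf P_\varepsilon\Psi$ inherits both bounds. For a unit vector $a$,

$$\partial_aH(x)=\varepsilon^{-1/2}\,\mathbb E[\nabla^2\Psi(x+\sqrt\varepsilon g)\,a\,g^\top].$$

Bessel's inequality, applied to each row, gives $\|\partial_aH\|_F\le\varepsilon^{-1/2}$.

Fix $x$. Let $R(v)$ be the remainder in the second-order Taylor expansion of $\mathsf P_\varepsilon\Psi(x+v)$. We must bound $\mathbb E\|\nabla R(J\zeta)\|^2$.

Consider first $\zeta=g$. By the Poincaré inequality, the total variance of $\nabla R(Jg)$ is at most

$$\mathbb E\|(H(x+Jg)-H(x))J\|_F^2\le\delta^4p/\varepsilon.$$

Its mean satisfies, for every unit $a$,

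$$\mathbb E\,\partial_aR(Jg)=\frac12\int_0^1\mathbb E\langle\partial_aH(x+\sqrt sJg),JJ^\top\rangle\,ds\le\frac{\delta^2}2\sqrt{p/\varepsilon}.$$

Thus $\mathbb E\|\nabla R(Jg)\|^2\le\frac54\delta^4p/\varepsilon$.

For $\zeta=z$, put $\tau=1/(8\Lambda)$ and $\Gamma=R-\mathsf M_\tau R$. Since $\|\nabla^2R\|\le1$, the function $\Gamma$ lies between the two quantities $\frac{\tau}{2(1\pm\tau)}\|\nabla R\|^2$. In particular,

$$\frac\tau3\|\nabla R\|^2\le\Gamma\le\frac{2\tau}3\|\nabla R\|^2. \tag{7}$$

Each Hessian of $\mathsf M_\tau R$ has the form $K(I+\tau K)^{-1}=\sum_{j\ge0}(-\tau)^jK^{j+1}$, where $K$ is a Hessian of $R$. As $\|K\|_\#\le4\Lambda$, we get $\|\nabla^2\Gamma\|_\#\le12\Lambda$.

Given $V$, the vector $z$ is Gaussian. Interpolating between it and an independent $g$ gives

$$\mathbb E\Gamma(Jz)-\mathbb E\Gamma(Jg)=\frac12\int_0^1\mathbb E\big\langle\nabla^2\Gamma\big(J(\sqrt sz+\sqrt{1-s}\,g)\big),\,J(VV^\top-I)J^\top\big\rangle ds.$$

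Lemma 4.2 with $A=\widetilde DJ$ bounds this by $6\Lambda\gamma\delta^2p$. The supremum in that lemma allows the Hessian to depend on $V$. By (7),

$$\mathbb E\|\nabla R(Jz)\|^2\le\tfrac52\delta^4p/\varepsilon+144\Lambda^2\gamma\delta^2p\le4\delta^4p/\varepsilon.\qquad\square$$

The bound on $\|\nabla^2\Psi\|_\#$ is lost under a general linear map. Stability is preserved, with the same constant.

**Lemma 4.4.** *If $\Psi$ is stable, so are $\Psi(v_0+A\,\cdot)$ for $\|A\|\le1$, and $\mathsf P_\tau\Psi$ and $\mathsf M_\tau\Psi$ for $\tau>0$.*

*Proof.* The residual of the first function is $A^\top\rho_\Psi(v_0+Ax,AJ\zeta)$. The residual of the second is an average of residuals of $\Psi$. Both claims follow.

Let $\Psi'=\mathsf M_\tau\Psi$. Write $x=x'+\tau\nabla\Psi(x')$, $H=\nabla^2\Psi(x')$ and $K=(I+\tau H)^{-1}$. Then $\nabla\Psi'(x)=\nabla\Psi(x')$ and $\nabla^2\Psi'(x)=HK$, which lies between $0$ and $\min(1,1/\tau)I$.

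For any $v$, put $\rho=\rho_\Psi(x',Kv)$. Then $x'+Kv+\tau\nabla\Psi(x'+Kv)=x+v+\tau\rho$, and so

$$\nabla\Psi'(x+v+\tau\rho)=\nabla\Psi(x'+Kv)=\nabla\Psi'(x)+HKv+\rho.$$

The left side also equals $\nabla\Psi'(x+v)+\tau\bar H\rho$, where $\bar H$ is an average of Hessians of $\Psi'$. Therefore $\rho_{\Psi'}(x,v)=(I-\tau\bar H)\rho$, and

$$\|\rho_{\Psi'}(x,J\zeta)\|\le\|\rho_\Psi(x',KJ\zeta)\|.$$

The matrix $KJ$ does not depend on $\zeta$ and has norm at most $\delta$. □

Define three operators:

$$\mathsf A\Psi=-\log\mathsf P_{\delta^2}e^{-\Psi},\qquad\mathsf B\Psi=\mathsf M_{\delta^2}\mathsf P_{\delta^2}\Psi,\qquad\mathsf C\Psi=\mathsf M_{\delta^2}\big[\mathbb E\Psi(\cdot+\delta\hat z)\big].$$

**Lemma 4.5.** *If $\Psi$ is stable, then $\|\mathsf A^n\Psi-\mathsf C^n\Psi\|_\infty\le5\varepsilon p$.*

*Proof.* Fix $x$. By the Gibbs principle, $\mathsf A\Psi(x)$ is the minimum of $\mathbb E_\nu\Psi+\mathrm{KL}(\nu\,\|\,\mathcal N(x,\delta^2I))$ over all laws $\nu$. Call the minimizer $\nu_*$. Restricting to $\nu=\mathcal N(x+v,\delta^2I)$ gives $\mathsf B\Psi(x)$, and the best such $\nu$ has $v=-\delta^2\mathbb E_\nu\nabla\Psi$. The logarithmic Sobolev inequality for $\nu_*$ and the Poincaré inequality for $\nu$ give

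$$0\le\mathsf B\Psi(x)-\mathsf A\Psi(x)=\mathrm{KL}(\nu\,\|\,\nu_*)\le\frac{\delta^2}2\mathbb E_\nu\|\nabla\Psi-\mathbb E_\nu\nabla\Psi\|^2\le\frac{\delta^4p}2.$$

Next, for $\zeta\in\{g,z\}$,

$$\mathbb E\Psi(x+\delta\zeta)=\Psi(x)+\frac{\delta^2}2\operatorname{tr}\nabla^2\Psi(x)+\int_0^1\mathbb E\langle\rho_\Psi(x,s\delta\zeta),\delta\zeta\rangle\,ds.$$

By stability, the integral has absolute value at most $2\delta^3p/\sqrt\varepsilon$. By (6), replacing $z$ with $\hat z$ costs at most $\gamma\delta^2p/2$. Hence

$$\|\mathsf A\Psi-\mathsf B\Psi\|_\infty+\|\mathsf C\Psi-\mathsf B\Psi\|_\infty\le5\delta^3p/\sqrt\varepsilon.$$

All three operators are nonexpansive in the supremum distance, and every $\mathsf B^j\Psi$ is stable by Lemma 4.4. Comparing both iterates with $\mathsf B^n\Psi$ by telescoping gives a total error of at most $5n\delta^3p/\sqrt\varepsilon=5\kappa\delta p/\sqrt\varepsilon\le5\varepsilon p$. □

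*Proof of Theorem 4.1.* Fix $x$. In (3) and (5), omit the term $Q(\mathbb EW)$ and prescribe $\mathbb EW=m$ and $\mathbb EW'=m'$, where $m,m'$ are arbitrary. The optimal values $\psi(m,m')$ and $\hat\psi(m,m')$ are finite convex functions. It suffices to show that they differ by at most $6\varepsilon p$. By biconjugation, it suffices to show this for their conjugates.

So add $\langle\theta,\mathbb EW\rangle+\langle\theta',\mathbb EW'\rangle$ to both objectives and release the means. Minimizing over $W'$ leaves the terminal cost

$$\varphi(w)=\langle\theta,w\rangle+\min_{w'}\Big\{\Phi(w')+\langle\theta',w'\rangle+\frac{\|w'-w\|_G^2}{2t^2}\Big\}.$$

Put $\Psi_0(v)=\varphi(x+\kappa^{-1/2}N^{-1/2}v)$. The first problem has value $-\log\mathbb Ee^{-\Psi_0(\sqrt\kappa g)}=\mathsf A^n\Psi_0(0)$. By dynamic programming, the second has value $\mathsf C^n\Psi_0(0)$.

Let $\Psi(v)=\varphi(tG^{-1/2}v)$. Then $\Psi_0=\Psi(v_0+A\,\cdot)$ for some $v_0$, where $A=t^{-1}\kappa^{-1/2}G^{1/2}N^{-1/2}$ is a contraction. By (1), we may assume that $\Phi$ is smooth with Hessians $H\in\mathcal D$. Then

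$$\nabla^2\Psi=I-G^{1/2}(G+t^2H)^{-1}G^{1/2},$$

$$\widetilde D\,\nabla^2\Psi\,\widetilde D^\top=DG^{-1}D^\top-D(G+t^2H)^{-1}D^\top.$$

So Lemma 4.3 applies to $\Psi$. Replacing $\Psi$ by $\mathsf P_\varepsilon\Psi$ changes each of the two values by at most $\varepsilon p/2$. After this replacement $\Psi_0$ is stable by Lemma 4.4, and Lemma 4.5 finishes the proof. □

## 5 CHOOSING THE METRIC

### 5.1 GENERAL CASE

**Theorem 5.1.** *A $5$-admissible pair with $1/\alpha=(\log p/\varepsilon)^{O(1)}$ and $\Lambda(G)=O(\log^2p)$ can be computed deterministically in time $p^{O(\log p)}L^{O(1)}$.*

The bound on $\Lambda$ comes from a theorem of Schild, Rao and Srivastava [26, Theorem 1.5]. Consider a graph on $m$ vertices with weights $c_e$, incidence vectors $b_e$ and Laplacian $\mathcal L$. Their theorem says that the matrix with entries $\sqrt{c_ec_{e'}}\,|b_e^\top\mathcal L^\dagger b_{e'}|$ has spectral norm $O(\log^2m)$.

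**Lemma 5.2.** *Always $\Lambda(G)=O(\log^2p)$. If $G=\sum c_ie_ie_i^\top$, then $\Lambda(G)=1$.*

*Proof.* Write $G+H=\sum c'_bbb^\top$ with $c'_b\ge c_b$. We use Gremban's double cover [15] on the vertices $\{0,\pm1,\dots,\pm p\}$. To $b=e_i\mp e_j$ assign the edges $(i,\pm j)$ and $(-i,\mp j)$. To $b=e_i$ assign $(i,0)$ and $(-i,0)$. Give both edges the weight $c'_b$, and call their incidence vectors $b^+$ and $b^-$.

The isometry $\iota e_i=(\mathbf 1_i-\mathbf 1_{-i})/\sqrt2$ satisfies $\iota b=(b^+-b^-)/\sqrt2$ and $\mathcal L\iota=\iota(G+H)$. Therefore

$$b_1^\top(G+H)^{-1}b_2=\tfrac12(b_1^+-b_1^-)^\top\mathcal L^\dagger(b_2^+-b_2^-).$$

Take absolute values and apply the cited theorem to each connected component.

If $G$ is diagonal, $I+G^{-1}H$ is diagonally dominant with margin $1$. Its inverse therefore has absolute row sums at most $1$. The symmetric matrix $|G^{1/2}(G+H)^{-1}G^{1/2}|$ is similar to $|(I+G^{-1}H)^{-1}|$, so its norm is at most $1$. □

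The next lemma shows that a few points of low energy certify a large region of low energy. Its proof uses the spherical form of Slepian's comparison [10].

**Lemma 5.3.** *Let $\mu$ be the average of points $x_1,x_1',\dots,x_m,x_m'$, and let $\bar U$ be the average of $U$ over them. Suppose that $|\langle b,v\rangle|\le\frac1{8m^2}\max_l|\langle b,x_l-x'_l\rangle|$ for all $b\in\mathcal B$. Then*

$$Q(\mu)+\tfrac12\big(\Phi(\mu+v)+\Phi(\mu-v)\big)\le\bar U. \tag{8}$$

*Proof.* Let $A$ have columns $(x_l-x_l')/(2m)$, and put $v'=(m+3)v$. Then $|\langle b,v'\rangle|\le\|A^\top b\|$ for all $b$. Hence $\langle H,v'v'^\top-AA^\top\rangle\le0$ for all $H\in\mathcal D$.

Let $\chi=(\chi_0,\chi')$ be uniform in the unit ball of $\mathbb R\times\mathbb R^m$. Integration by parts gives $\mathbb E[\chi_i\phi(\chi)]=\mathbb E[\frac{1-\|\chi\|^2}2\partial_i\phi(\chi)]$ for smooth $\phi$. By (1),

$$\frac d{d\vartheta}\mathbb E\Phi(\mu+\cos\vartheta\,A\chi'+\sin\vartheta\,\chi_0v')=\sin\vartheta\cos\vartheta\;\mathbb E\Big[\frac{1-\|\chi\|^2}2\langle\nabla^2\Phi,v'v'^\top-AA^\top\rangle\Big]\le0$$

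on $[0,\pi/2]$. Thus $\mathbb E\Phi(\mu+\chi_0v')\le\mathbb E\Phi(\mu+A\chi')$.

The variable $\chi_0$ is symmetric and $\mathbb E|\chi_0|\ge\mathbb E\chi_0^2=1/(m+3)$. By Jensen's inequality, the left side of (8) is therefore at most $\mathbb EU(\mu+A\chi')$. Finally, $\mu+A\chi'$ is the convex combination of the given points with weights $(1\pm\chi'_l)/(2m)$. So this expectation is at most $\bar U$. □

We now fit an ellipsoid to the symmetric convex body

$$\mathcal K=\{(x-x')/2:\ U(x),U(x')\le U_*+5p\}.$$

The construction is a dual relative of the $\ell$-ellipsoid used in [9]. Linear parts of maps into a convex body also appear in [28].

Let $q=O(\log p)$ be even with $e^{-q}\le1/(4p^4)$, and put $\beta=e\sqrt q$. Let $\zeta\in\{\pm1\}^p$ be $q$-wise independent, with support of size $p^{O(q)}$ [2]. Its $q$th moments give

$$\Pr(|\langle a,\zeta\rangle|>\beta\|a\|)\le e^{-q}\quad\text{for all }a. \tag{9}$$

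Let $\mathcal C$ be the convex set of matrices $\mathbb E[\phi(\zeta)\zeta^\top]$, where $\phi$ ranges over maps into $\mathcal K$.

**Lemma 5.4.** *In time $p^{O(\log p)}L^{O(1)}$ one can find an invertible $S\in\mathcal C$ with $\operatorname{tr}(S^{-1}S')\le3p$ for all $S'\in\mathcal C$.*

*Proof.* The body $\mathcal K$ lies between the balls of radii $\varrho$ and $1/\varrho$, for a known $\varrho=2^{-L^{O(1)}}$. Start from $S=\varrho I/\sqrt p$. Find $S'\in\mathcal C$ maximizing the trace within an additive $p$. This is one linear optimization over $\mathcal K$ for each value of $\zeta$. Stop if the value found is at most $2p$.

Otherwise, $P(s)=\det((1-s)I+sS^{-1}S')$ has $P(0)=1$ and $P'(0)>p$. If $|P|\le2$ on $[0,1]$, Markov's inequality for polynomials gives $|P''|\le8p^4$ there. In that case $P(1/(8p^3))\ge1+1/(16p^2)$. In either case, a line search toward $S'$ multiplies $|\det S|$ by $1+\Omega(p^{-2})$. Since $|\det S|\le\varrho^{-p}$, there are $L^{O(1)}$ rounds. □

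The next two lemmas show that $S$ is neither too small nor too large. We write $s_i(\cdot)$ for singular values.

**Lemma 5.5.** *We have $\sum_is_i(S^{-1}\Sigma^{1/2})\le3\ell_1p$, where $\ell_1=O(\log^{5/2}p)$.*

*Proof.* Draw $x_l,x_l'$ independently from $\pi$ for $l\le m=\lceil\log_2(4p^2)\rceil$. With probability at least $1/2$, we have $\bar U\le U_*+2p$. The density bound for log-concave laws gives $\Pr(|\langle b,x_l-x'_l\rangle|\le\|b\|_\Sigma/4)<1/2$. So with probability at least $3/4$, every $b$ has an index $l$ exceeding this threshold. Fix points with both properties.

Suppose $v$ satisfies

$$\|v\|_M^2\le p\quad\text{and}\quad|\langle b,v\rangle|\le\|b\|_\Sigma/(32m^2)\ \text{ for all }b\in\mathcal B. \tag{10}$$

Lemma 5.3 gives $U(\mu+v)+U(\mu-v)\le2U_*+5p$, and hence $v\in\mathcal K$.

Let $A=\Sigma^{1/2}O$ with $O$ orthogonal. Let $\mathcal G$ be the event that $|\langle b,A\zeta\rangle|\le\beta\|b\|_\Sigma$ for all $b$, and put $K=\mathbb E[\zeta\zeta^\top\mathbf 1_{\mathcal G}]$. By (9), $\|I-K\|\le p^3e^{-q}\le1/(4p)$. Thus $\|K^{-1}\zeta-\zeta\|\le1$.

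Put $\ell_1=32m^2(\beta+1)$ and $\phi(\zeta)=\mathbf 1_{\mathcal G}AK^{-1}\zeta/\ell_1$. Since $A^\top MA\preceq I$, every value of $\phi$ satisfies (10). Hence $A/\ell_1\in\mathcal C$, and $\operatorname{tr}(S^{-1}\Sigma^{1/2}O)\le3\ell_1p$. Now maximize over $O$. □

**Lemma 5.6.** *There are a point $\mu$ and $\ell_2=O(\log^{11/2}p)$ with the following property. If $|\langle b,v\rangle|\le\|S^\top b\|/\ell_2$ for all $b\in\mathcal B$, then the left side of (8) is at most $U_*+5p$.*

*Proof.* For $x\in\mathcal K$ and a unit vector $a$, the map $\zeta\mapsto x\langle a,\zeta\rangle/\sqrt p$ takes values in $\mathcal K$. So $xa^\top/\sqrt p\in\mathcal C$, and Lemma 5.4 gives $\|S^{-1}x\|\le3p^{3/2}$.

Write $S=\mathbb E[\phi(\zeta)\zeta^\top]$ and fix $b$. Put $a=S^\top b/\|S^\top b\|$ and $Y=|\langle b,\phi(\zeta)\rangle|/\|S^\top b\|$, so that $Y\le3p^{3/2}$. By (9),

$$1\le\mathbb E\big[Y|\langle a,\zeta\rangle|\big]\le\beta\,\mathbb EY+3p^2e^{-q}.$$

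Hence $\mathbb EY\ge1/(2\beta)$. Choose $J=O(\log p)$ so that $y_0=1/(4\beta(J+2))$ satisfies $2^{J+1}y_0>3p^{3/2}$. Then some $j\in\{0,\dots,J\}$ has $\Pr(Y\ge2^jy_0)\ge2^{-j-1}$, since otherwise $\mathbb EY\le(J+2)y_0=1/(4\beta)$.

For this $j$, consider $x=2^{-j}\sum_{i\le2^j}\pm\phi(\zeta_i)\in\mathcal K$, with independent copies $\zeta_i$ and independent signs. Some copy has $Y\ge2^jy_0$ with probability at least $1-e^{-1/2}$. In that case, at least one of the two choices of its sign gives $|\langle b,x\rangle|\ge y_0\|S^\top b\|$.

Draw $O(\log p)$ such points for every $j\le J$. By a union bound, there are $m=O(\log^2p)$ points of $\mathcal K$ such that each $b$ satisfies this inequality for at least one of them. Write each point as $(x_l-x'_l)/2$ and apply Lemma 5.3, with $\ell_2=4m^2/y_0$. □

*Proof of Theorem 5.1.* Let $\hat b=S^\top b/\|S^\top b\|$. Khachiyan's algorithm for approximate D-optimal design [20] finds, in polynomial time, weights $\nu_b\ge0$ with the following properties. They sum to $p$, and $G_1=\sum\nu_b\hat b\hat b^\top$ satisfies $\hat b^\top G_1^{-1}\hat b\le2$ for all $b$. For a large constant $C$, put $\ell_3=C\ell_2\sqrt{\log(p/\varepsilon)}$ and

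$$G=\ell_3^2\,S^{-\top}G_1S^{-1}=\ell_3^2\sum_b\frac{\nu_b\,bb^\top}{\|S^\top b\|^2}\in\mathcal D.$$

Then $b^\top G^{-1}b\le2\|S^\top b\|^2/\ell_3^2$. So $v=G^{-1/2}g$ satisfies the hypothesis of Lemma 5.6 with probability at least $e^{-\varepsilon}$. Let $u$ be $g$ conditioned on this symmetric event. Then $\mathrm{KL}(u\,\|\,g)\le\varepsilon$, and (A1) holds with $\omega=5$.

For (A2), note that $\|G^{1/2}S\|_F^2=\ell_3^2p$. Horn's inequality [18, Theorem 3.3.14] says that $\sum s_i(AB)^a\le\sum s_i(A)^as_i(B)^a$ for $a>0$. Combining it with $\log(1+x)\le3x^{1/3}$, Hölder's inequality and Lemma 5.5, we get

$$\log\det(I+\alpha G\Sigma)\le3\alpha^{1/3}\sum_is_i(G^{1/2}S)^{2/3}s_i(S^{-1}\Sigma^{1/2})^{2/3}\le3\alpha^{1/3}(\ell_3^2p)^{1/3}(3\ell_1p)^{2/3}.$$

This equals $\varepsilon p$ for $\alpha=\varepsilon^3/(243\,\ell_1^2\ell_3^2)$. Lemma 5.2 bounds $\Lambda(G)$. □

### 5.2 SPECIAL CASES

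Under either hypothesis of Theorem 2.2 a diagonal $G$ suffices, so $\Lambda(G)=1$.

**Bounded strength:** Under (a), take $G=\eta I$ and $\alpha=0$. Since $\Phi$ is subadditive, (A1) holds with $\mu=w_*$ and $u=g$. So the pair is $\omega$-admissible, and $G\preceq N$.

**Submodular norms:** Under (b), minimize $\Phi(s)-\sum\log s_i$ over $s>0$ within $\varepsilon/4$. Rescale so that $\Phi(s)=p$, which can only lower the objective. Put $G=\operatorname{diag}(s_i^{-2})$ and $\alpha=(\varepsilon/16\omega)^2$.

Let $u$ be $g$ conditioned on $[-\ell,\ell]^p$, where $\ell=O(\sqrt{\log(1/\varepsilon)})$ is at least $1$ and makes $\mathrm{KL}(u\,\|\,g)\le\varepsilon p$. Then $\Phi(G^{-1/2}u)\le\ell p$. So (A1) holds with $\mu=w_*$ and parameter $\ell$.

Put $a_i=\sqrt{\alpha\Sigma_{ii}}$. Comparing the objective at $s$ and at $s+a$ gives $\sum\log(1+a_i/s_i)\le\Phi(a)+\varepsilon/4$. The density bound gives $a_i\le4\sqrt\alpha\,\mathbb E_\pi|w_i|$. By monotonicity and convexity, $\Phi(a)\le4\sqrt\alpha\,\mathbb E_\pi\Phi\le\varepsilon p/4$. Hadamard's inequality now yields

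$$\log\det(I+\alpha G\Sigma)\le2\sum_i\log(1+a_i/s_i)\le\varepsilon p.$$

So the pair is $\ell$-admissible.

## 6 APPROXIMATION GUARANTEE

*Proof of Theorems 2.1 and 2.2.* Choose $(G,\alpha)$ as in Section 5, and let $\omega'$ be its admissibility parameter, so that $t=\varepsilon/\omega'$. Take $\kappa=t^{-2}$ in case (a) and $\kappa=1/(\alpha t^2)$ otherwise. Solve (5) within $\varepsilon p$ and return

$$\widehat{\mathcal Z}=\sqrt{\frac{(2\pi)^p}{\det(M+\alpha G)}}\;e^{-\widehat{\mathcal V}},\qquad\hat w=\mathbb EW.$$

The program has $p^{(\Lambda\kappa/\varepsilon)^{O(1)}}$ variables, which gives the stated running times. By Theorems 3.1 and 4.1, $|\log\widehat{\mathcal Z}-\log\mathcal Z|=O(\varepsilon p)$.

For the mean, replace $Q$ by $Q-\langle\theta,\cdot\rangle$, where $\|\theta\|_{M^{-1}}^2=\varepsilon p$. Call the new partition function $\mathcal Z_\theta$. By (A1) and strong convexity, $\|\mu-w_*\|_M^2\le2\omega'p$. So the tilted model satisfies (A1) with $\omega'p$ replaced by

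$$\omega'p+\tfrac12\|\theta\|_{M^{-1}}^2+|\langle\theta,\mu-w_*\rangle|\le3\omega'p.$$

With the same $t$, the proof of Theorem 3.1 gives its upper bound for the tilted model with error $6\varepsilon p$. Theorem 4.1 is unaffected by the tilt. Our solution of (5) remains feasible, and its objective falls by $\langle\theta,\hat w\rangle$. Therefore

$$\log\mathcal Z_\theta\ge\log\mathcal Z+\langle\theta,\hat w\rangle-O(\varepsilon p).$$

Every tilted posterior has covariance at most $M^{-1}$, so $\log\mathcal Z_\theta\le\log\mathcal Z+\langle\theta,\bar w\rangle+\varepsilon p/2$. Choosing $\theta$ parallel to $M(\hat w-\bar w)$ gives $\|\hat w-\bar w\|_M^2=O(\varepsilon p)$. Dividing $\varepsilon$ by a constant yields (2). □

## 7 A LOWER BOUND

As in [12], we perturb the cut function of the complete graph. Our perturbation vanishes on the queried sets and is positive on typical sets.

*Proof of Theorem 2.3.* Run the algorithm on $F_0(S)=|S|(p-|S|)/p$, whose Lovász extension is $f_0(w)=\frac1p\sum_{i<j}|w_i-w_j|$. Let $\mathcal Q$ consist of the queried sets together with $\emptyset$ and $[p]$. Put $m=|\mathcal Q|$ and $\beta=16\log m$. On $[0,1]^p$ define

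$$\phi(x)=-\frac1\beta\log\sum_{S\in\mathcal Q}e^{-\beta\|x-\mathbf 1_S\|_1/p},\qquad\Delta(x)=\frac p{1+\beta}\max(\phi(x),0)^2.$$

Let $d(x)$ be the $\ell_1$ distance from $x$ to $\mathcal Q$, divided by $p$. Then $d-1/16\le\phi\le d\le1$.

Each exponent is affine on the cube, so $|\partial_i\phi|\le1/p$ and $|\partial_i\partial_j\phi|\le\beta/p^2$. It follows that $|\partial_i\Delta|\le1$ and that the mixed second differences of $\Delta$ are at most $2/p$. Those of $F_0$ equal $-2/p$. Hence $F_1(S)=F_0(S)+\Delta(\mathbf 1_S)$ is submodular, has marginal gains in $[-2,2]$, and agrees with $F_0$ on $\mathcal Q$. The algorithm returns the same answer for both functions, while

$$f_1(w)-f_0(w)=\int_{-\infty}^\infty\Delta(\mathbf 1_{\{i:w_i\ge s\}})\,ds\ge0.$$

Draw $w$ from the posterior for $F_0$ and consider two events.

The first is that some level set of size in $[p/4,3p/4]$ lies within Hamming distance $p/8$ of $\mathcal Q$. By exchangeability, the level set of each size is uniform. The entropy bounds on binomial coefficients show that this event has probability at most $mp(p+1)2^{-p/4}$.

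The second is that at least $p/2$ coordinates lie in an interval of length $c_0$. The posterior density relative to the standard Gaussian is at most $e^{\mathbb Ef_0(g)}\le e^p$. So this event has probability at most $e^p2^pc_0^{p/2-1}\le e^{-p}$, for a small constant $c_0$.

Outside these events, $\phi\ge1/16$ on the level sets for an interval of thresholds of length at least $c_0$. Then $f_1-f_0\ge c_1p/\log m$ for a constant $c_1>0$. Consequently

$$\frac{\mathcal Z(F_1)}{\mathcal Z(F_0)}\le e^{-c_1p/\log m}+mp(p+1)2^{-p/4}+e^{-p}.$$

Suppose fewer than $2^{c/\varepsilon}$ queries were made. Then $\log m\le2c/\varepsilon\le2c^2p$, and the range of $\varepsilon$ forces $p\ge c^{-2}$. For small $c$, each of the three terms is at most $e^{-4\varepsilon p}$. As $\varepsilon p\ge1/c$, their sum is less than $e^{-2\varepsilon p}$. No single answer is then within $\varepsilon p$ of both logarithms. □

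## 8 EXTENSION TO KERNELS AND THE EVIDENCE

The proofs of the upper bounds use only that $Q$ is a strictly convex quadratic. They therefore cover the kernel model of [27],

$$Q(w)=\frac{\|Kw-y\|^2}{2\sigma^2}+\frac\eta2\|w\|_K^2,\qquad K\succ0.$$

In condition (a), $\eta$ is then replaced by any positive lower bound on the eigenvalues of $\nabla^2Q$.

The evidence is $\mathcal Z/\mathcal Z_0$ times an explicit Gaussian factor, where $\mathcal Z_0$ normalizes the prior. Since $\mathcal Z_0$ is the partition function with no data, Theorem 2.1 gives the log evidence within $2\varepsilon p$. Maximizing this estimate over any finite list of hyperparameters and submodular functions selects a model whose log evidence is within $4\varepsilon p$ of the best.

## 9 CONCLUSIONS

For every submodular penalty and every design, one MAP problem of quasi-polynomial size determines the log partition function up to $o(p)$ and approximates the posterior mean. The error $p/\mathrm{polylog}\,p$ is optimal for deterministic quasi-polynomial algorithms, up to the exponent of the logarithm.

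The exponents in our running times are large, and we make no claim of practical efficiency. We obtained polynomial time for fixed $\varepsilon$ only under the conditions of Theorem 2.2. Whether it is possible for all instances remains open.
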